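# Optimal Wire Length and Area for VLSI Layouts of Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every $n$-node planar graph of degree at most four has a grid layout in which every wire has length $O(\sqrt{n/\log n})$ and the area is $O(n\log n)$. Both bounds are existentially optimal, since they match lower bounds proved by Leighton in 1981. The previous upper bounds were $O(\sqrt n\log n/\log\log n)$ for the longest wire and $O(n\log^2 n)$ for the area. The result holds more generally for graphs of degree at most four that exclude a fixed minor. The wires are kept short by gradual cuts, which come from the dual of a multicommodity flow problem. The area is kept small by a method for opening holes of prescribed areas in a mesh. We also show that every graph of degree at most four with crossing number $\mathrm{cr}$ has a layout of area $O((n+\mathrm{cr})\log n)$. All results are existence theorems.

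Categories and Subject Descriptors: B.7.2 [**Integrated Circuits**]: Design Aids; G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Theory

Additional Key Words and Phrases: Crossing number, excluded minors, maximum edge length, multicommodity flow, planar graphs, VLSI layout

## 1. Introduction

This paper determines, up to constant factors, the worst-case wire length and area needed to lay out a planar network. Our starting point is Section 3.14 of Leighton and Rao [1999]. They lay out an arbitrary circuit by drawing it with few crossings, turning the crossings into nodes, and laying out the resulting planar graph. We ask how well this last step can be done.

1.1. LAYOUT PROBLEMS. A *layout* of a graph of degree at most four places the nodes at distinct points of a square grid. It routes the edges along edge-disjoint grid paths, called *wires*, which may cross one another but may not pass through nodes [Thompson 1980]. The *area* is the number of points in the grid, and it models the cost of a chip. The length of the longest wire models the delay in one step of the computation.

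1.2. PRIOR WORK ON AREA AND WIRE LENGTH. Leiserson [1980] and Valiant [1981] used recursive separators to lay out planar graphs in area $O(n\log^2 n)$. The same area can be achieved with wires of length $O(\sqrt n\log n/\log\log n)$ [Bhatt and Leiserson 1982; Bhatt and Leighton 1984].

In work first presented in 1981, Leighton [1984] found planar graphs that need area $\Omega(n\log n)$ and wires of length $\Omega(\sqrt{n/\log n})$. He also found nonplanar graphs with $O(\sqrt n)$ separators for which both upper bounds are tight. Hence neither gap can be narrowed by an argument that uses only separator sizes. The same obstacle limits later separator-based embeddings into grids [Matsubayashi 2014].

1.3. OUR RESULTS. We close both gaps with a single layout. Every planar graph of degree at most four fits in a square of side $O(\sqrt{n\log n})$ with wires of length $O(\sqrt{n/\log n})$. This improves the bound on wire length by a factor of $\log^{3/2}n/\log\log n$, and the bound on area by a factor of $\log n$. The same bounds hold for graphs of degree at most four with no $K_t$ minor, with constants that depend on $t$.

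The proof has three steps.

(1) We embed a planar graph in a tree of meshes of total size $O(n)$. This uses circle packings, following Miller et al. [1997], and a Whitney decomposition [Stein 1970].

(2) We lay out each mesh in one operation, so that no price is paid for every scale inside it. This uses the power diagrams of Aurenhammer et al. [1998]. It also uses the fact that a monotone map becomes expanding when the identity is added to it [Minty 1962].

(3) We spread every long connection over $\Theta(\log n)$ consecutive edges. Small cuts are spread through their neighborhoods, an idea of Bhatt and Leiserson [1982]. For large cuts we need many parallel cuts close together. We obtain them from the flow method of Biswal et al. [2010] and the decomposition theorem of Klein et al. [1993].

1.4. APPLICATIONS. The results locate the layout area of any graph of degree at most four within an $O(\log n)$ factor of its size plus its crossing number. They also give balanced mappings of planar networks to small processor arrays in which all communication is local.

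1.5. ORGANIZATION OF THE PAPER. Section 2 contains the layout theorems and their proofs. Section 3 gives the applications, and Section 4 lists some open questions. Logarithms are to base two.

## 2. Layout Theorems

After recalling the lower bound in Section 2.1 and some routing facts in Section 2.2, we bound the area in Sections 2.3 and 2.4. We bound the wire length in Sections 2.5 and 2.6.

2.1. A BAD EXAMPLE. Leighton's tree of meshes is obtained from a complete binary tree by replacing the nodes with meshes and the edges with bundles of parallel edges. Its leaves can be joined by a second binary tree without destroying planarity. The meshes force the leaves far apart in any layout, while the second tree connects any two of them by $O(\log n)$ wires.

THEOREM 1 [Leighton 1984]. *For infinitely many $n$, there is an $n$-node planar graph of degree at most four whose every layout has area $\Omega(n\log n)$ and a wire of length $\Omega(\sqrt{n/\log n})$.*

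Our main theorem says that no graph with a fixed excluded minor is worse.

THEOREM 2. *Fix $t$. Every $n$-node graph of degree at most four with no $K_t$ minor has a layout of area $O(n\log n)$ in which every wire has length $O(\sqrt{n/\log n})$.*

2.2. ROUTING IN MESHES. An *embedding* of one graph in another maps nodes to nodes and edges to paths. It is *good* if each node of the host carries $O(1)$ nodes and paths. A *mesh of side $s$* is the $s\times s$ grid graph. We often picture its nodes as the unit cells of a square.

LEMMA 3. *Suppose that a graph of degree at most four has a good embedding in a mesh of side $s$, with paths of length at most $\lambda$, where $\lambda\ge1$. Then it has a layout of area $O(s^2)$ with wires of length $O(\lambda)$.*

PROOF. Replace each mesh node by a large constant-size block of the grid. Give each path its own track between consecutive blocks. Inside a block, $O(1)$ nodes and tracks must be joined in a prescribed pattern, and this takes constant area. □

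LEMMA 4. *Given pairs of border nodes in a mesh of side $s$, with each node in $O(1)$ pairs, we can join the pairs by paths of length $O(s)$ so that each node lies on $O(1)$ paths.*

PROOF. Distribute the $O(s)$ pairs evenly over the indices $1,\dots,s$. A pair with index $i$ uses row $i$ and column $i$. Each of its two nodes reaches one of these by moving perpendicular to its side of the mesh. □

LEMMA 5. *A good embedding in a mesh of side $s$ can be changed, without moving any node, into a good embedding whose paths have length at most $5s$.*

PROOF. We may assume that the paths are simple. Only $O(s)$ of them have more than $2s$ nodes. For each end of such a path, spread one unit of mass evenly over the first $s$ nodes from that end. Every row receives mass $O(1)$. By the integrality of bipartite flows, we can choose one of these $s$ nodes for each end so that every row contains $O(1)$ choices.

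Distribute the long paths evenly over the columns. Replace the middle of each long path by a route that uses its two chosen rows and its column. □

2.3. EMBEDDING PLANAR GRAPHS IN MESH TREES. In a mesh whose side is a power of two, an *aligned square* is a submesh obtained by taking quadrants zero or more times.

A *mesh tree* is a rooted tree of such meshes. Each mesh other than the root has a *socket*, which is an aligned square in its parent. The sockets in a mesh are disjoint. A mesh of side $w$ is joined to its socket, of side $s$, by a *cable*. This is a matching between the leftmost $\min(w,s)$ nodes of their bottom rows.

THEOREM 6. *Every $n$-node planar graph $G$ of degree at most four has a good embedding in a mesh tree with $O(n)$ nodes.*

By adding edges and allowing degree six, we may assume that $G$ is connected. By the theorem of Koebe [1936], the nodes are the centers of discs with disjoint interiors, and adjacent nodes have tangent discs. Draw the edges as segments, and scale the picture so that any two nodes are more than distance 2 apart. We use only the following property of the drawing.

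(∗) *A square of side $r$ meets $O(1)$ edges of length at least $r$.*

Indeed, such an edge has an end whose disc has radius at least $r/2$ and comes within distance $r$ of the square. There is room for only $O(1)$ such discs.

For a square $Q$, let $s(Q)$ be its side, and let $\theta Q$ be its dilation by $\theta$ about its center. We write $|\cdot|$ for area or length. Put $h_j=L^j$, where $L$ is a large power of two.

At each level $j\ge0$ we will tile the plane by dyadic squares of side at least $h_j$. A tile is *large* if its side exceeds $h_j$. Each node will be assigned to a tile, and the nodes assigned to a tile form its *cluster*. Let $\Omega_j$ be the union of the large tiles and of the tiles that meet an edge with length in $[h_j,h_{j+1})$.

LEMMA 7. *For suitable constants $D$ and $L$, the tiles and clusters can be chosen so that the following hold at every level $j$.*

(1) *The sides of touching tiles differ by a factor of at most two.*

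(2) *The cluster of $Q$ lies in $\frac54Q$, and at most $Ds(Q)/h_j$ edges leave it.*

(3) *An edge shorter than $h_j$ that joins two clusters has an end in the cluster of a large tile.*

(4) *The cluster of a level-$(j+1)$ tile $Q$ is a union of level-$j$ clusters, whose tiles have side at most $s(Q)/32$ and centers in $\frac98Q$. There is a list of at most 13 axis-parallel squares such that, for each edge leaving this cluster, some square on the list contains the center of exactly one of the two level-$j$ tiles of the edge.*

*Moreover, $\sum_j|\Omega_j|/h_j^2=O(n)$.*

PROOF. At level 0, use unit squares and assign each node to a square that contains it. Now suppose that level $j$ has been built, and put $h=h_{j+1}$.

We first note a consequence of (1). Tiles $R,R'$ that do not touch are at $\ell_\infty$ distance at least $\max(s(R),s(R'))/2$. By (2), an edge $e$ between their clusters satisfies
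$$|e|\ge \max(s(R),s(R'))/4. \tag{I}$$
In particular, the centers of these tiles are $O(|e|)$ apart.

*The tiles.* Let $\eta>0$ be a small constant. Call a dyadic square $S$ of side at least $h$ *dense* if $|\Omega_j\cap3S|\ge\eta|S|$. Let $\Omega'$ be the union of the squares $7S$ over all dense $S$.

Select dense squares greedily, largest first, so that their triples are disjoint. Their 13-fold dilations cover $\Omega'$. Hence
$$|\Omega'|\le169|\Omega_j|/\eta. \tag{II}$$

The new tiles are the maximal dyadic squares $Q$ of side at least $h$ with $3Q\subseteq\Omega'$, together with squares of side $h$ elsewhere. Suppose that a tile $Q'$ touches $Q$ and $s(Q')\le s(Q)/4$. Then the triple of the parent of $Q'$ lies in $3Q\subseteq\Omega'$, which is impossible. This proves (1).

The triple of the parent of a dense square $S$ lies in $7S$. Therefore no new tile is dense. If $\eta<32^{-2}$ and $L\ge32$, it follows that every old tile meeting $2Q$ has side at most $s(Q)/32$.

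*The cuts.* Fix a new tile $Q$ of side $s$. Let $Q^*=\theta Q$, where $\theta$ is uniform in $[1,9/8]$. Say that $Q$ *splits* an edge if $Q^*$ contains the center of exactly one of its two old tiles. This requires one center to lie in $\frac98Q$. Its probability is at most $16/s$ times the distance between the centers.

By (I) and (3), an edge between distinct old clusters is of one of the following kinds.

(a) One of its tiles $R$ is large, and the centers are $O(s(R))$ apart.

(b) It has length at least $h_j$, and the centers are $O(|e|)$ apart.

If an edge of kind (a) can be split, then its large tile $R$ lies in $3Q$. By (2), the edges at $R$ contribute $O(Ds(R)^2/(h_js))$ to the expected number of split edges.

If an edge of kind (b) can be split, then it has an end in $\frac54Q$. It is therefore split with probability $O(|e\cap2Q|/s)$. Those edges of kind (b) that are shorter than $h$ lie in $\Omega_j$. By (∗), their total length in $2Q$ is $O(|\Omega_j\cap3Q|/h_j)$. Again by (∗), the others have total length $O(s^2/h)$ in $2Q$.

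Since $Q$ is not dense, we obtain two bounds with an absolute constant $C$. The expected number of split edges that are of kind (a) or shorter than $h$ is at most $CD\eta L\,s/h$. The expected number of other split edges is at most $Cs/h$.

Set $\eta=1/(3CDL)$. By Markov's inequality we can fix $\theta$ so that the first number is less than $s/h$ and the second is at most $3Cs/h$. In particular, a tile of side $h$ splits no edge shorter than $h$.

*The clusters.* Enumerate the new tiles. Assign the cluster of an old tile to the first $Q$ for which $Q^*$ contains the center of the old tile. The new cluster then lies in $\frac54Q$.

An edge between two new clusters is split by the earlier of their two tiles. This proves (3). If $Q$ is the later tile and does not itself split the edge, then the two starred squares intersect, so the tiles touch. Thus every edge leaving the cluster of $Q$ is split by $Q$ or by one of the at most 12 tiles touching it. This proves (4). It also proves (2) with $D=26(3C+1)$, which does not depend on $L$.

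*The total area.* Let $m_j=|\Omega_j|/h_j^2$, and let $n_j$ be the number of edges with length in $[h_j,h_{j+1})$. Then $m_0=O(Ln_0)$, and (II) gives
$$m_{j+1}\le \frac{507CD}{L}\,m_j+O(Ln_{j+1}).$$
For large $L$ the coefficient of $m_j$ is at most $1/2$. Hence $\sum_jm_j=O(n)$. □

PROOF OF THEOREM 6. For large $j$, the set $\Omega_j$ is empty and all edges are shorter than $h_j$. By (3), there is then only one nonempty cluster. The distinct nonempty clusters therefore form a rooted tree under inclusion.

Give each single node a mesh of side 1. If any other cluster first appears at level $j+1$ with tile $Q$, give it a mesh $M_Q$. The nodes of $M_Q$ are the cells of side $h_j$ in the square of side $4s(Q)$ that shares its lower left corner with $3Q$. The sockets of its children are their level-$j$ tiles.

The mesh $M_Q$ has $16L^2(s(Q)/h_{j+1})^2$ nodes. By Lemma 7, the meshes of large tiles have $O(n)$ nodes in total. The other meshes have constant size, and there are fewer than $2n$ of them.

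By (2), each cable can carry all edges leaving its cluster with constant congestion. Lemma 4 connects the cable to the borders of its mesh and its socket. It remains to do the following in each $M_Q$. We must route the edges between children from socket border to socket border, and route the edges leaving the cluster from socket borders to the border of $M_Q$.

Work in the infinite mesh of cells of side $h_j$. For each edge $e$ between level-$j$ clusters, we choose a connected set of cells $\Gamma_e$ that contains a full row and a full column of each of its two tiles. We can arrange that every cell lies in $O(1)$ of these sets, as follows.

By (2), the rows and columns can be spread evenly within each tile. If the two tiles share part of a side, connect through evenly spread points of that part, using Lemma 4. If they share only a corner, pass in the same way through a third tile at that corner. If they do not touch, follow the segment $e$, and join each of its ends to the chosen row of its tile by a shortest path. By (I) and (∗), each cluster and each cell is involved with only $O(1)$ edges of this last type.

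An edge between two children is routed within $\Gamma_e$, which lies in $3Q$.

For the edges leaving the cluster, extend the sides of the squares in (4) to at most 52 lines. For each such edge $e$, one of these lines meets $\Gamma_e$ or one of the two tiles of $e$. In either case it meets $\Gamma_e$, because $\Gamma_e$ contains a row and a column of each tile. Follow $\Gamma_e$ from the socket until reaching the border of $M_Q$ or a cell that meets one of the lines. In the latter case, continue perpendicular to that line to the border. Only $O(1)$ paths turn at any cell, and there are $O(1)$ lines, so the congestion is constant. □

2.4. LAYING OUT MESH TREES. We next prove the following bound.

THEOREM 8. *Every mesh tree with $N\ge2$ nodes has a good embedding in a mesh of side $O(\sqrt{N\log N})$.*

We cannot afford to lose a constant fraction of the area at each step of a recursion. We therefore draw each part of the mesh tree in a convex region of arbitrary shape.

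Let $U$ be a set of nodes, and let $K$ be a compact convex region. A *drawing* of $U$ in $K$ assigns a point of $K$ to each node of $U$. To each edge with an end in $U$ it assigns a compact connected subset of $K$ that contains the points of its ends in $U$. The set of an edge leaving $U$ must also contain a point of $\partial K$, called its *terminal*. Distinct terminals must be at least distance 1 apart.

Let $\kappa$ be a large absolute constant. A drawing is *sparse* if every set of diameter at most 1 meets at most $2\kappa$ nodes and edges, and meets at most $\kappa$ of them unless it lies in the interior of $K$.

Let $B(\beta)$ be the disc of radius $\beta$ about the origin. We call $U$ *$(a,\beta)$-flexible* if it has a sparse drawing in the Minkowski sum $K+B(\beta)$ for every compact convex $K$ of area at least $a^2$. This property is preserved when $a$ or $\beta$ increases. A mesh tree has degree at most six, so a set with at most one node is $(1,2)$-flexible.

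The next two lemmas combine drawings in the same manner. The regions of the parts will be at distance at least 2 from one another and from the outer boundary. The new wiring will avoid their interiors, and a set of diameter at most 1 will meet $O(1)$ new pieces, with an absolute constant. Under these conditions the combined drawing is sparse, with the same $\kappa$.

We also use a simple fact. Outward normal rays from the terminals of a convex region stay at least distance 1 apart, because projection onto a convex set does not increase distances.

LEMMA 9. *Let $U$ be partitioned into at most 13 sets $U_i$, where $U_i$ is $(a_i,\beta)$-flexible. Suppose that at most $b$ edges leave $U$ or join different parts. Then $U$ is $(a,\beta')$-flexible, where*
$$\beta'=\beta+2b+2,\qquad a=\Big(\sum_i a_i^2\Big)^{1/2}+34\beta'.$$

PROOF. Let $K$ have area $A\ge a^2$. Rotate it so that a diameter is horizontal. Its area is at least half the product of its diameter and its height, so its height is at most $\sqrt{2A}$. Twelve vertical strips of width $2\beta'$ therefore remove area at most $34\beta'\sqrt A$, which leaves at least $\sum a_i^2$.

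Sweeping from left to right, we find convex slices $K_i\subseteq K$ of area at least $a_i^2$, separated by such strips. Draw $U_i$ in $K_i+B(\beta)$.

Give the $j$th of the edges in question a *track*. It consists of the boundary of $K+B(\beta+b+j)$ and one vertical chord in each strip, at distance $\beta+j$ from the left side of the strip. The track is connected, and it encloses each part in a separate face. From each terminal of the edge, follow an outward normal ray to the track.

Let $y_0$ be the height of some point of $K$. If the $j$th edge leaves $U$, add a horizontal segment at height $y_0+j$ from the right side of its track to the boundary of $K+B(\beta')$. A set of diameter at most 1 meets $O(1)$ tracks, rays and segments. □

Lemma 9 pays for its cuts with area. The next lemma makes all the cuts in a mesh at once, and it does not increase $a$ at all.

LEMMA 10. *Let a square $Q$ of side $w$ be tiled by squares $R_i$ of integer sides $w_i$. Let $U$ be partitioned into sets $U_i$, with at most $6w_i$ edges leaving $U_i$. Suppose that each edge leaving $U_i$ has a point on $\partial R_i$, called its port, such that*

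(1) *an edge between two parts has the same port for both;*

(2) *an edge leaving $U$ has its port on $\partial Q$; and*

(3) *ports of distinct edges are at least distance $1/4$ apart.*

*If $\gamma\ge16$ and each $U_i$ is $(a_i,\gamma w_i/8)$-flexible, then $U$ is $\big((\sum_i a_i^2)^{1/2},\,\gamma w\big)$-flexible.*

PROOF. Center $Q$ at the origin, let $p_i$ be the center of $R_i$, and let $K$ have area at least $\sum a_i^2$.

We use the following theorem of Aurenhammer et al. [1998]. Given distinct points $p_i$, there are numbers $\eta_i$ such that, with $\psi(x)=\max_i(\langle x,p_i\rangle-\eta_i)$, the convex cells
$$C_i=\{x\in K:\psi(x)=\langle x,p_i\rangle-\eta_i\}$$
have any prescribed positive areas that sum to $|K|$. Choose the areas to be at least $a_i^2$.

For $y\in\mathbb R^2$, let $g(y)$ be the maximum of $\langle x,y\rangle-\psi(x)$ over $x\in K$. Let $M(y)=\partial g(y)$ be the set of maximizers. Then $M(p_i)=C_i$. Define the set-valued map
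$$\Phi(y)=\gamma y+M(y).$$
It has a closed graph and nonempty compact convex values. Hence it takes compact connected sets to compact connected sets.

If $x\in M(y)$ and $x'\in M(y')$, then $\langle x-x',y-y'\rangle\ge0$. It follows that
$$|z-z'|\ge\gamma|y-y'|\qquad\text{for } z\in\Phi(y),\ z'\in\Phi(y'). \tag{III}$$
Every $z$ lies in some $\Phi(y)$, namely for the $y$ that minimizes $g(y)+\gamma|y|^2/2-\langle z,y\rangle$. Thus $\Phi$ has an inverse $T$, which is defined on the whole plane and is $(1/\gamma)$-Lipschitz.

Draw $U_i$ in
$$K_i=C_i+\gamma p_i+B(\gamma w_i/8).$$
The set $T(K_i)$ lies within distance $w_i/8$ of $p_i$. By (III), the regions $K_i$ are at least distance 2 apart. They lie in $K+\gamma Q$, which is at distance at least 2 from the boundary of $K+B(\gamma w)$.

We design the wiring in $Q$ and then apply $\Phi$. Give each edge leaving $U_i$ its own circle about $p_i$. The radii lie in $[w_i/4,3w_i/8]$ and are spaced $1/48$ apart. Join the circle to the port by a radial segment. If the edge leaves $U$, add a long segment from the port along an outward normal of $Q$.

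Let $\Gamma_e$ be the connected set so obtained for the edge $e$. A set of diameter at most 1 meets $O(1)$ of the sets $\Gamma_e$. By (III), the same is true of the connected sets $\Phi(\Gamma_e)$. These sets avoid every $K_i$.

From the terminal of $e$ on $\partial K_i$, follow an outward normal ray. Since $z-\gamma T(z)\in K$ for all $z$, the image of the ray under $T$ is unbounded. It therefore reaches the circle of $e$ about $p_i$. Stop the ray the first time this happens, at which point it has reached $\Phi(\Gamma_e)$. Until then its image stays within distance $3w_i/8$ of $p_i$. So the ray stays in $K+\gamma Q$ and avoids the other regions. A set of diameter at most 1 meets the rays of $O(1)$ parts, and $O(1)$ rays of each.

Finally, suppose that $e$ leaves $U$. Keep only the component of $\Phi(\Gamma_e)\cap(K+B(\gamma w))$ that contains $\Phi(\Gamma_e\cap Q)$. This component reaches the boundary, because $\Phi(\Gamma_e)$ is compact and connected and leaves the region. Choose the terminal there. The images of the terminals under $T$ lie on the outward segments, which are at least $1/4$ apart. By (III), the terminals are at least distance 1 apart. □

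To apply these lemmas, we arrange all aligned squares of all meshes in one tree $\mathcal T$. The children of a square are its four quadrants, if its side exceeds 1, and the attached mesh, if it is a socket.

Let $w(Q)$ be the side of $Q$. Let $V(Q)$ be the set of nodes, that is, of unit squares, in the subtree of $Q$. At most $6w(Q)$ edges leave $V(Q)$. If $Q$ has a parent $Q'$, this number is also at most $6w(Q')$.

Let $\mu(Q)$ be the sum of $w(M)^4$ over the meshes $M$ strictly below $Q$. Let $\nu(Q)$ be the sum of $w(Q')^4$ over all squares $Q'$ in the subtree of $Q$. Then
$$w(Q)^4\le\nu(Q)\le\tfrac43\big(w(Q)^4+\mu(Q)\big). \tag{IV}$$
Call $Q$ *crowded* if $\mu(Q)>w(Q)^4$. Call it *special* if it is crowded, is a socket, or has side 1.

LEMMA 11. *The sum of $w(Q)^2$ over all special squares is $O(N)$.*

PROOF. Sockets and unit squares contribute at most $2N$.

For a crowded square $Q$ of side $\sigma$, let $\mathcal M(Q)$ consist of the meshes $M$ below $Q$ such that no mesh strictly between $Q$ and $M$ has side at least $\sigma$. We claim that
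$$\sum_{M\in\mathcal M(Q)}\min\big(1,(w(M)/\sigma)^4\big)\ge1.$$
If some mesh below $Q$ has side at least $\sigma$, then a highest such mesh belongs to $\mathcal M(Q)$. Otherwise the sum equals $\mu(Q)/\sigma^4$.

For a fixed $\sigma$ the sets $\mathcal M(Q)$ are disjoint. Indeed, if one square of side $\sigma$ is below another, then it lies in a lower mesh of side at least $\sigma$. The crowded squares therefore contribute at most
$$\sum_M\sum_{\sigma=1,2,4,\dots}\sigma^2\min\big(1,(w(M)/\sigma)^4\big)=O\Big(\sum_Mw(M)^2\Big)=O(N).\qquad\square$$

PROOF OF THEOREM 8. We select disjoint subtrees of $\mathcal T$, called *phases*. The first phase starts at the root. A phase that starts at $R$ extends downward, and each branch stops at the first square that is not special and has side at most $w(R)/16$. Such a square is called an *atom*. In the first phase we omit the condition on the side.

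An atom $Q$ is tiled by its maximal special subsquares. Each of these tiles $R$ starts a new phase. Since neither $Q$ nor the parent of $R$ is crowded, (IV) gives
$$\nu(Q)\le\tfrac83w(Q)^4,\qquad \nu(R)\le23\,w(R)^4,\qquad \nu(R)\le\nu(Q)-w(Q)^4\le\tfrac58\nu(Q). \tag{V}$$

We first claim that
$$\sum_{Q\text{ in some phase}}w(Q)^2=O(N). \tag{VI}$$
Lemma 11 accounts for the special squares. In a phase that starts at a tile $R$, the squares of side more than $w(R)/16$ contribute at most $256\nu(R)/w(R)^2=O(w(R)^2)$, and $R$ is special. Every remaining square is a whole mesh or a quadrant of a square already counted. This proves (VI).

*Dividing a phase.* Give an atom $Q$ weight $\nu(Q)$, and give every other square in the phase weight $w(Q)^4$. For a connected piece $P$ of the phase, let $\nu(P)$ be its total weight. Let $V(P)$ consist of its unit squares and the sets $V(Q)$ of its atoms. The *boundary edges* of $P$ are the tree edges joining it to the rest of the phase or to the parent of the phase.

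Suppose that $P$ has more than one square and at most two boundary edges. Cut all edges at a weighted centroid. The other components have weight at most $\nu(P)/2$, and at most one of them has three boundary edges. In that component, cut all edges at the median of the three squares where the boundary edges attach.

We obtain at most 13 parts. Each is a single square, or has at most two boundary edges and at most half the weight. We divide the parts recursively.

At most 14 tree edges are involved in dividing $P$, and each has an end in $P$. So at most $84\nu(P)^{1/4}$ edges of the mesh tree leave $V(P)$ or join different parts.

*Bounding $\beta$.* We show, from the bottom up, that $V(Q)$ is flexible with $\beta=\gamma w(Q)$ for every atom $Q$, where $\gamma$ is a constant. Assume this for the atoms of a phase. Apply Lemma 9 to each divided piece $P$. This raises $\beta$ by at most $170\nu(P)^{1/4}$. The weights of divided pieces halve at each step, so $V(P)$ is flexible with
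$$\beta(P)\le C_0\,\nu(P)^{1/4}+\gamma\max_{\text{atoms }Q\in P}w(Q), \tag{VII}$$
where $C_0$ does not depend on $\gamma$.

If the phase starts at a tile $R$, then (V) and (VII) give $\beta\le3C_0w(R)+\gamma w(R)/16$. Fix $\gamma\ge\max(16,48C_0)$. Then $\beta\le\gamma w(R)/8$.

We can now apply Lemma 10 to an atom $Q$ and its tiles. The port of a mesh edge is the midpoint of the common side of its two cells. A cable edge that leaves some $V(R)$ belongs to the cable of the whole mesh or to a socket containing $Q$. Either way, it leaves $V(Q)$ from the bottom row of $Q$. Its port is on the bottom side of its cell, $1/4$ to the left of the midpoint in the first case and $1/4$ to the right in the second. Lemma 10 gives $\beta=\gamma w(Q)$, which completes the induction.

*Bounding $a$.* All the pieces form one recursion tree, in which the children of an atom are the phases of its tiles. By the halving of weights and by (V), its depth is $O(\log N)$. The parameter $a$ satisfies
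$$a(P)=\Big(\sum_{P'\text{ a child of }P}a(P')^2\Big)^{1/2}+c(P).$$
Here $c(P)=0$ for an atom, and $c(P)=1$ for any other single square. For a divided piece, (VII) gives $c(P)=O(\nu(P)^{1/4})$.

Write $\nu_Q$ for the weight of a square $Q$ in its phase. The weights of the divided pieces containing $Q$ grow geometrically. Hence, by (V) and (VI),
$$\sum_{P\text{ divided}}\nu(P)^{1/2}=\sum_Q\nu_Q\sum_{\text{divided }P\ni Q}\nu(P)^{-1/2}=O\Big(\sum_Q\nu_Q^{1/2}\Big)=O(N).$$
Thus $\sum_Pc(P)^2=O(N)$.

Let $A_d$ and $E_d$ be the Euclidean norms of the values $a(P)$ and $c(P)$ at depth $d$. The triangle inequality gives $A_d\le A_{d+1}+E_d$. By the Cauchy–Schwarz inequality,
$$A_0\le\sum_dE_d=O(\sqrt{N\log N}).$$
At the root $\nu=O(N^2)$, so $\beta=O(\sqrt N)$.

Taking $K$ to be a square, we obtain a sparse drawing in a square of side $O(\sqrt{N\log N})$. Cover it with closed cells of side $1/2$, and route each edge through the cells that its set meets. This is a good embedding. □

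Let $\mathrm{cr}(G)$ denote the crossing number of $G$.

COROLLARY 12. *Every graph $G$ with $n\ge2$ nodes and degree at most four has a layout of area $O((n+\mathrm{cr}(G))\log n)$. If $G$ has no $K_t$ minor, for a fixed $t$, the area is $O(n\log n)$.*

PROOF. Replace the crossings of an optimal drawing by nodes. Then $G$ has a good embedding in the resulting planar graph. Apply Theorems 6 and 8 and Lemma 3, noting that $\mathrm{cr}(G)=O(n^2)$. The second claim follows from the theorem of Wood and Telle [2007] that graphs of bounded degree with a fixed excluded minor have crossing number $O(n)$. □

2.5. FINDING GRADUAL CUTS. From now on $t$ is fixed, and constants may depend on it. The next lemma gives a cut that passes slowly from one side to the other. It is a weighted form of the argument of Biswal et al. [2010], with a subdivided clique as in Korhonen and Lokshtanov [2024].

We use the decomposition theorem of Klein et al. [1993] in the following form (see also Fakcharoenphol and Talwar [2003]). There is a $\delta>0$, depending only on $t$, with this property. For any nonnegative edge lengths and any $\Delta>0$, a graph with no $K_t$ minor has a random partition into sets of diameter at most $\Delta$ in which each node is padded with probability at least $1/2$. A node is *padded* if it is at distance at least $\delta\Delta$ from all nodes outside its set.

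LEMMA 13. *There is a constant $c>0$ with the following property. Let $G$ have degree at most four and no $K_t$ minor. Let $\pi$ be a probability distribution on its nodes with $\max_v\pi(v)\le c$. Then there is a function $f:V\to[0,1]$ such that*
$$\pi(f=0)\ge c,\qquad\pi(f=1)\ge c,\qquad\sum_{uv\in E}(f(u)-f(v))^2=O(1).$$

PROOF. Consider the product flow problem with demands $\pi(u)\pi(v)$. A *routing* assigns to each pair $(u,v)$ a probability distribution on the $u$–$v$ paths and one further outcome, failure. For a random pair, let $\phi$ be the probability of failure, and let $\lambda(x)$ be the probability that the path visits $x$.

Put $p=3\binom t2$ and $\varepsilon=1/(2p)$. We claim that every routing satisfies $\phi+\|\lambda\|_2\ge\varepsilon$.

Suppose not. Subdivide each edge of $K_t$ twice, which gives a graph with $p$ edges. Map its nodes to independent samples from $\pi$, and route its edges independently. The paths of two edges with no common end meet with probability at most $\|\lambda\|_2^2$. Since $p\phi+p^2\|\lambda\|_2^2<1$, there is an outcome with no failure and no such meeting.

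For each original node of $K_t$, take the union of the paths of its incident edges. These $t$ sets are connected and disjoint. The path of each middle edge meets the two appropriate sets, no other set, and no other middle path. This gives a $K_t$ minor and proves the claim.

For node lengths $s\ge0$, let $d_s(u,v)$ be the least total length of the nodes on a $u$–$v$ path. The minimax theorem gives
$$\max_{s\ge0,\ \|s\|_2\le1}\mathbb E\min(1,d_s(u,v))=\min_{\text{routings}}(\phi+\|\lambda\|_2)\ge\varepsilon.$$
Take a maximizing $s$, and give each edge $uv$ length $s(u)+s(v)$. The squares of these lengths sum to at most 8.

Let $d$ be the resulting distance, and set $c=\varepsilon/8$. We have $d\ge d_s$ on distinct nodes, and $\Pr[u=v]\le c$. So $\mathbb E\min(1,d)\ge\varepsilon/2$, and hence $\Pr[d>\varepsilon/4]\ge\varepsilon/4$.

Apply the decomposition theorem with $\Delta=\varepsilon/4$. Every set of the partition has measure at most $\sqrt{1-\varepsilon/4}\le1-c$. Fix a partition in which the padded nodes have measure at least $1/2$. If the padded nodes of one set have measure at least $1/8$, let $A$ be that set. Otherwise, let $A$ be a union of sets whose padded nodes have measure between $1/8$ and $1/4$. In both cases $\pi(V\setminus A)\ge c$. The function
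$$f(v)=\min\big(1,\ d(v,V\setminus A)/(\delta\Delta)\big)$$
has the required properties. □

If $G$ has $m$ nodes, the Cauchy–Schwarz inequality gives
$$\sum_{uv\in E}|f(u)-f(v)|=O(\sqrt m). \tag{VIII}$$

2.6. LAYOUTS WITH SHORT WIRES. Let $G$ be as in Theorem 2, with $n$ large. Put
$$k=\lceil\log n\rceil,\qquad \ell=\sqrt{n/k},\qquad J=\lceil n^{0.05}\rceil.$$
Let $q=\Theta(k)$ be an integer, to be fixed below. We will map $G$ to an array of $O(k)\times O(k)$ cells, each of which later becomes a square of side $O(\ell)$.

We *cut* a set of $m$ nodes, with respect to given weights, as follows. Apply Lemma 13 to the induced subgraph. Associate with each edge $uv$ the interval between $f(u)$ and $f(v)$. Divide $(0,1)$ into $J$ equal open windows. By (VIII), some window contains the values of at most $3m/J$ nodes and has total overlap $O(\sqrt m/J)$ with the edge intervals.

Place $8q+1$ thresholds in this window, spaced $\sigma=1/(J(8q+2))$ apart. By averaging over a shift of less than $\sigma$, we can ensure that they cross edge intervals $O(q\sqrt m)$ times in total and avoid all node values. Split the set at the middle threshold.

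The *depth* of $v$ in this cut is the number of thresholds strictly between $f(v)$ and the middle one. An edge is *exceptional* if its interval has length at least $\sigma$. Any other edge that crosses a threshold is *active*. The cut has the following properties.

(C1) Each side has at least a fraction $c$ of the given weight.

(C2) There are $O(q\sqrt m)$ active edges and $O(J^2q^2)$ exceptional edges.

(C3) Depths lie in $\{0,\dots,4q\}$, and at most $3m/J$ nodes have depth less than $4q$.

(C4) Along a nonexceptional edge, the depth changes by at most one, and it changes only if the edge is active. A nonexceptional edge between the two sides is active, and both its ends have depth zero.

The *activity* of a node is the number of its edges that have been active in some cut so far. The activity of a set is the sum over its nodes. The next lemma follows the two-phase division of Frederickson [1987].

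LEMMA 14. *Let $m$ be $n$ or $n/k$. A set with at most $m$ nodes and activity $O(q\sqrt m)$ can be divided by $O(k)$ cuts into parts that each have at most $m/k$ nodes and activity $O(q\sqrt{m/k})$. The constants do not depend on $q$.*

PROOF. First cut, with unit weights, every part that has more than $m/k$ nodes. By (C1) this takes $O(k)$ cuts. The sizes of the parts $Z$ that are cut decrease geometrically, so
$$\sum_Z\sqrt{|Z|}=\sum_v\sum_{Z\ni v}|Z|^{-1/2}=O(\sqrt{mk}).$$
The total activity is now $O(q\sqrt{mk})$.

Next, using activities as weights, cut every part whose activity exceeds $W=C_1q\sqrt{m/k}$. If the constant $C_1$ is large, each cut adds at most $cW/2$ to the total activity. After $u$ such cuts, at least $u$ parts have activity at least $cW$. Therefore $ucW\le O(q\sqrt{mk})+ucW/2$, and so $u=O(k)$. □

Apply Lemma 14 to $G$, and call the parts *groups*. Apply it again to each group, and call the parts *subgroups*. A group has activity $O(q\ell)$ after the first stage. A subgroup has at most $n/k^2$ nodes, and it has activity $O(q\ell/\sqrt k)$ after the second stage.

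Choose an integer $b=\Theta(\sqrt k)$ so that there are at most $b^2$ groups, with at most $b^2$ subgroups in each. Set $q=2b^2$.

LEMMA 15. *There is a set $X$ of at most $n^{0.49}$ edges, and a map from the nodes of $G$ to a $b^2\times b^2$ array of cells, such that*

(1) *each cell receives $O(n/k^2)$ nodes;*

(2) *each edge outside $X$ joins equal or adjacent cells; and*

(3) *$O(\ell)$ edges outside $X$ leave each cell.*

PROOF. For $i=1,2$, let $d_i(v)$ be the least depth of $v$ in a cut of stage $i$, or $4q$ if no such cut involves $v$. Define the *height*
$$H(v)=\min\big(d_1(v),\,2q+d_2(v)\big)\in\{0,\dots,4q\}.$$
By (C4), every edge that is never exceptional has the following properties.

- If its ends are in different groups, both have height zero.
- If its ends are in different subgroups, both have height at most $2q$.
- Its two heights differ by at most one.
- If they differ, the edge is active. If, in addition, both are at most $2q$, it is active in the first stage.

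*Bundles.* Let $U$ consist of the nodes of height less than $4q$ and the ends of active edges. There are $O(k^2)$ cuts, and the total activity is $O(qk\sqrt n)$. By (C3), $|U|=O(n^{0.96})$.

We divide $U$ into *bundles* of activity at most $\ell/k$. As long as some part has greater activity, apply Lemma 13 to it, with the activities (now fixed) as weights. By (VIII), we can split it at a single threshold that crosses $O(\sqrt{|U|})$ edges. The number of splits is $k^{O(1)}$.

Let $X$ consist of the exceptional edges and the edges between bundles. Then $|X|\le n^{0.48}k^{O(1)}\le n^{0.49}$.

*Placement.* Divide the array into $b\times b$ blocks of $b\times b$ cells each. Give each group a block, and give each of its subgroups a *home cell* in that block. A node outside $U$ goes to the home cell of its subgroup.

Each bundle independently chooses a random cell $x$ of the array and, for each group $g$, a random cell $y_g$ in the block of $g$. Its *first legs* run from $x$ to the cells $y_g$. Its *second legs* run from each $y_g$ to the home cells of the subgroups of $g$. Each leg moves horizontally and then vertically, and has at most $q$ steps.

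A node of the bundle with height at most $2q$ will lie on the first leg of its group. A node with height at least $2q$ will lie on the second leg of its subgroup. Thus each leg has $2q$ height increments $i\to i+1$.

Let $z$ be the number of edges outside $X$ that belong to the leg and have unequal heights. Each of the $q$ increments crossed by the fewest of these edges is crossed by at most $z/q$ of them. Choose one of these increments for each step of the leg. Advance each node along the leg by the number of chosen increments below its height.

Heights $0$, $2q$ and $4q$ are sent to $x$, $y_g$ and the home cell, respectively. With the properties of the heights, this proves (2) for edges within a bundle. Any other edge outside $X$ is inactive, so it has both ends at height $4q$ in one subgroup. Claim (1) holds because $|U|=o(n/k^2)$.

*Traffic.* Fix a cell. A leg contributes at most $2z/q$ to the number of edges leaving the cell, and it contributes nothing unless it visits the cell. We bound the expected contribution of four kinds of segments.

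(a) The horizontal part of a first leg visits the cell with probability $O(1/k)$. The values $z/q$ of all first legs sum to $O(k\ell)$.

(b) The vertical part of a first leg visits the cell with probability $O(1/\sqrt k)$. Only the $b$ groups in the same column of blocks are relevant, and their values $z/q$ sum to $O(\sqrt k\,\ell)$.

(c) The horizontal part of a second leg visits the cell with probability $O(1/\sqrt k)$. Only one group is relevant, and its values $z/q$ sum to $O(\sqrt k\,\ell)$.

(d) The vertical part of a second leg can visit the cell only for the $b$ subgroups whose home cells lie in the same block and column. Their values $z/q$ sum to $O(\ell)$.

Each kind contributes $O(\ell)$ in expectation. The contributions of different bundles are independent, and each is at most $\ell/k$. By the Chernoff bound, the total is $O(\ell)$ except with probability $e^{-\Omega(k)}$. There are only $O(k^2)$ cells, so some outcome satisfies (3). □

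The set $X$ is small enough that we can afford to move its entire neighborhood.

LEMMA 16. *There is a map from the nodes of $G$ to the same array such that each cell receives $O(n/k^2)$ nodes, every edge joins cells at distance $O(1)$, and $O(\ell)$ edges leave each cell.*

PROOF. Let $\varphi:V\to\{0,\dots,b^2-1\}^2$ be the map of Lemma 15, and let $r=\lceil(\log n)/1000\rceil$. Let $\rho(v)$ be the distance in $G$ from $v$ to the nearest end of an edge in $X$. Send $v$ to $\min(1,\rho(v)/r)\,\varphi(v)$, rounded down in each coordinate.

Both ends of an edge in $X$ go to the origin. The ends of any other edge go to cells at distance $O(1+b^2/r)=O(1)$. At most $2|X|4^r=O(n^{0.492})=o(\ell)$ nodes move, so the other two bounds are preserved. □

PROOF OF THEOREM 2. Use the map of Lemma 16. By Corollary 12, the subgraph induced in each cell has a good embedding in a mesh of side $O(\sqrt{(n/k^2)\log n})=O(\ell)$.

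For each edge leaving the cell, insert a new row just above the row of its end. Lead a path from that end up to the new row, and then along the row to the border. The embedding is still good. After padding, all these meshes are squares of one side $s=O(\ell)$, with the new paths extended to their borders. By Lemma 5, we may assume that all paths, including the new ones, have length $O(\ell)$.

Put the meshes together according to the array. For each edge between cells, choose a shortest sequence of adjacent cells joining its ends. Each sequence has length $O(1)$, so each cell lies on $O(\ell)$ sequences. Spread the crossing points evenly along the common sides of the meshes, and complete the paths by Lemma 4.

This is a good embedding in a mesh of side $O(k\ell)=O(\sqrt{n\log n})$, and all its paths have length $O(\ell)=O(\sqrt{n/\log n})$. Lemma 3 converts it into the required layout. □

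## 3. Applications

3.1. LAYOUT AREA AND CROSSING NUMBER. Let $A(G)$ be the minimum layout area of an $n$-node graph of degree at most four. A layout gives a drawing with at most one crossing per grid point. Together with Corollary 12, this shows that
$$\Omega(n+\mathrm{cr}(G))\le A(G)\le O\big((n+\mathrm{cr}(G))\log n\big).$$
The mesh attains the lower bound, and the graph of Theorem 1 attains the upper bound. The reduction in Section 3.14 of Leighton and Rao [1999] loses a factor of $\log^2n$ in passing from crossings to area. The correct worst-case factor is therefore $\Theta(\log n)$.

3.2. MAPPING NETWORKS TO PROCESSOR ARRAYS. Lemma 16 distributes any network covered by Theorem 2 over a $p\times p$ array of processors, for some $p=\Theta(\log n)$. Each processor receives $O(n/p^2)$ nodes. In one step of the network it exchanges $O(\sqrt{n/p})$ messages, all with processors at constant distance.

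The array cannot be larger by more than a constant factor if the load is to be balanced and the communication local. A complete binary tree has diameter $O(\log n)$, so any such map sends it to only $O(\log^2n)$ processors.

## 4. Remarks and Open Questions

Our bounds are optimal in the worst case, and we do not claim that they are optimal for each individual graph. We have also not analyzed the numerical precision needed for the circle packings and power diagrams, so we make no claim about running time. Two questions seem natural.

(1) Can the minimum area, or the minimum length of the longest wire, of a given planar graph be approximated within a constant factor in polynomial time?

(2) Does the bound on wire length in Theorem 2 hold for every graph of degree at most four whose subgraphs all have linear crossing number?

Corollary 12 gives the area bound for such graphs. The missing ingredient is Lemma 13, since a gradual cut of the planarized drawing need not be gradual along the original edges.
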